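\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}[1]{\check x^{(#1)}}

\title{Superconvergence of linear minimizer-estimators\\ in the upper bound sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre's upper bound hierarchy minimizes the expected value of a polynomial over sum-of-squares densities of degree $2d$. The mean of an optimal density is an estimator for the minimizer. Its error has been bounded by passing the error in the optimal value through a \L{}ojasiewicz inequality with exponent $L$, which turns the rate $d^{-2}$ into $d^{-2/L}$. We show that on convex bodies the estimator converges faster. At a nondegenerate minimizer, in the interior or on the boundary, its error is $O(d^{-2})$ instead of $O(d^{-1})$, and the same holds for all moments. At an interior minimizer with \L{}ojasiewicz exponent $L\neq4$ its error is $O(d^{-2/(L-1)})$, and this rate is attained for every even $L\ne4$. For $L=4$ we obtain $O(d^{-3/5})$. The main tool is a bound of order $d^{-3}$ on the distance between consecutive levels of the hierarchy.
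\end{abstract}

\section{Introduction}

Sums of squares (SoS) give two well-known ways of approximating the polynomial optimization problem
\begin{equation}\label{eq:pop}
f^\star:=\min_{x\in K}f(x),
\end{equation}
where $f$ is a polynomial and $K\subset\R^n$ is compact. The moment-SoS hierarchy \cite{Las01} approaches $f^\star$ from below. The upper bound hierarchy \cite{Las11} approaches it from above, by minimizing $\int_Kf\sigma$ over SoS probability densities $\sigma$ of degree at most $2d$.

The values of the upper bound hierarchy have been studied in detail. After a first rate $O(d^{-1/2})$ in \cite{dKLS17}, the error was shown to be $O(d^{-2}\log^2d)$ on convex bodies, and $O(d^{-2})$ for interior minimizers and on boxes, simplices and ball-like bodies \cite{dKL20,SL22}. The order $d^{-2}$ is attained already on an interval \cite{dKL20}. We refer to \cite{LS24} for a survey and to \cite{GKV26} for recent work on the hypercube.

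Less is known about recovering a minimizer $x^\star$. The simplest candidate is the mean $\est\sigma=\int_Kx\,\sigma$ of an optimal density; for a related hierarchy it appears in \cite{dKLLS17}. Schlosser \cite{Sch25} proved convergence rates for such linear estimators in both hierarchies, quantifying a result of Schweighofer \cite{Schw05}. For the upper bounds, his argument starts from a \L{}ojasiewicz inequality
\begin{equation}\label{eq:loja}
f(x)-f^\star\ge c\,|x-x^\star|^L\qquad\text{for all }x\in K,
\end{equation}
and converts an error $\delta$ in the value into an error $O(\delta^{1/L})$ in the estimator. At a nondegenerate minimizer we have $L=2$ and $\delta$ has exact order $d^{-2}$. This route therefore gives $O(d^{-1})$, and no better analysis of the values can improve on it.

That argument uses only that $\int_Kf\sigma$ is small. We ask whether the \emph{optimality} of $\sigma$ makes the estimator more accurate. For convex bodies with the Lebesgue measure it does, as the following rates for $|\est\sigma-x^\star|$ show.
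\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccl}
minimizer & from \eqref{eq:loja} and $\delta=d^{-2}$ & this paper & attained\\\hline
nondegenerate, on the boundary & $d^{-1}$ & $d^{-2}$ & always\\
nondegenerate, in the interior & $d^{-1}$ & $d^{-2}$ & Example \ref{ex:interior}\\
interior, $L=4$ & $d^{-1/2}$ & $d^{-3/5}$ & not known\\
interior, $L\ge6$ & $d^{-2/L}$ & $d^{-2/(L-1)}$ & Example \ref{ex:valley}, $L$ even
\end{tabular}
\end{center}
The last three rows cover all unique interior minimizers (Remark \ref{rem:exponents}). At a nondegenerate interior minimizer, it follows that $\est\sigma$ is a feasible point of cost $f^\star+O(d^{-4})$, although the bound computed by the hierarchy has an error of order $d^{-2}$. The polynomial $f$ need not be convex.

Our analysis rests on the invariance of polynomial spaces under affine maps. It yields an identity of Rellich--Pohozaev type, which expresses the expected gradient of $f$ under an optimal density as an integral over $\partial K$. To control this integral we prove that consecutive levels of the hierarchy differ by $O(d^{-3})$. Monotonicity gives such a bound on average over $d$, but we need it at every level.

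Sections \ref{sec:notation} and \ref{sec:prelim} fix the notation and collect the tools. Section \ref{sec:levels} compares consecutive levels. The main results are Theorem \ref{thm:main} in Section \ref{sec:main}, on nondegenerate minimizers, and Theorem \ref{thm:deg} in Section \ref{sec:deg}, on degenerate ones. Section \ref{sec:conclusion} states what remains open. Three auxiliary lemmas are proved in the appendix.

\section{Notation}\label{sec:notation}

Throughout, $K\subset\R^n$ is a convex body, that is, a compact convex set with non-empty interior. Its outer unit normal $\nu$ exists almost everywhere on $\partial K$, and pointwise statements on $\partial K$ are meant almost everywhere. We write $|x|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ around $0$. The inner product and norm of $L^2(K)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the norm of $L^2(\partial K)$ is $\|\cdot\|_\partial$.

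Let $\cP_d$ be the space of polynomials of degree at most $d$, and let $\cV_j$ be the orthogonal complement of $\cP_{j-1}$ in $\cP_j$. The orthogonal projections onto $\cV_j$ and $\cP_j$ are $\pi_j$ and $\Pi_j$, and $\Pi_j^\perp:=\mathrm{id}-\Pi_j$. We call the polynomials $\pi_jq$ the components of $q$. Multiplication by a polynomial of degree $k$ is symmetric, so it maps $\cV_j$ into $\bigoplus_{|l-j|\le k}\cV_l$.

We set $\cE:=x\cdot\nabla$ and $\omega:=x\cdot\nu$. If $0\in K$, then $\omega\ge0$. The divergence theorem gives
\begin{equation}\label{eq:euler}
\int_{\partial K}\omega\,pq=\langle\cE p,q\rangle+\langle p,\cE q\rangle+n\langle p,q\rangle .
\end{equation}
The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants $c,C>0$ may depend on $f$ and $K$. They do not depend on the level $d$, the accuracy $\eps$, or the density or test polynomial under consideration.

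\section{Preliminaries}\label{sec:prelim}

\subsection{The upper bound hierarchy and its linear estimator}

Let $\cD_d$ be the set of SoS polynomials $\sigma$ with $\deg\sigma\le2d$ and $\int_K\sigma=1$. We write $\E_\sigma[h]:=\int_Kh\sigma$.

\begin{definition}[Upper bound hierarchy and estimator; \cite{Las11,Sch25}]
For $d\ge1$ and $\sigma\in\cD_d$ set
\[
u_d=u_d(f):=\min_{\sigma'\in\cD_d}\E_{\sigma'}[f],\qquad \est\sigma:=\E_\sigma[x]\in K .
\]
The density $\sigma$ is $\eps$-optimal if $\E_\sigma[f]\le u_d+\eps$, and optimal if this holds with $\eps=0$.
\end{definition}

Our level $d$ is level $2d$ in \cite{Sch25}. The value $u_d$ is the smallest eigenvalue of the symmetric operator $q\mapsto\Pi_d(fq)$ on $\cP_d$. We call a corresponding eigenvector $p$ with $\|p\|=1$ an \emph{optimal polynomial}. It satisfies
\begin{equation}\label{eq:eigen}
\langle(f-u_d)p,q\rangle=0\qquad\text{for all }q\in\cP_d .
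\end{equation}
The optimal densities are the convex combinations of squares of optimal polynomials.

\subsection{Nondegenerate minimizers}

We use the classical sufficient optimality conditions. Nie \cite{Nie14} showed that they hold for generic polynomial optimization problems.

\begin{definition}\label{def:nondeg}
A minimizer $x^\star$ of \eqref{eq:pop} is nondegenerate if it is the only minimizer and the following holds. There are an open neighborhood $U$ of $x^\star$ and $m\ge0$ functions $g_1,\dots,g_m\in C^3(U)$, vanishing at $x^\star$, such that $K\cap U=\{x\in U:g_1(x),\dots,g_m(x)\ge0\}$ and
\begin{enumerate}[label=(\roman*)]
\item the vectors $a_i:=\nabla g_i(x^\star)$ are linearly independent;
\item $\nabla f(x^\star)=\sum_i\lambda_ia_i$ with all $\lambda_i>0$;
\item $H:=\nabla^2\big(f-\sum_i\lambda_ig_i\big)(x^\star)$ is positive definite on $T:=\{a_1,\dots,a_m\}^\perp$.
\end{enumerate}
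\end{definition}

The case $m=0$ is that of an interior minimizer with positive definite Hessian. We assume no lower bound on the curvature of $\partial K$ and no smoothness of $\partial K$ outside $U$. The next lemma is proved in Appendix \ref{app:nondeg}.

\begin{lem}\label{lem:nondeg}
Let $x^\star=0$ be nondegenerate, let $f^\star=0$, and set $\ell_i(x):=a_i\cdot x$.
\begin{enumerate}[label=(\alph*)]
\item On $K$ we have $\ell_i\ge0$, $\ f\asymp|x|^2+\sum_i\ell_i$, and $|\cE f|\lesssim f$.
\item On $\partial K$ we have $\omega\lesssim|x|^2$, and $|v\cdot\nu|\lesssim|x|$ for all unit vectors $v\in T$.
\item For each unit vector $v\in T$ there is an affine vector field $A_v$ with
\[
|A_v\cdot\nu|\lesssim|x|^2\ \text{ on }\partial K,\qquad |A_v\cdot\nabla f-v^\top Hx|\lesssim|x|^2\ \text{ on }K .
\]
\item With $P_T$ the orthogonal projection onto $T$, we have $|x|\lesssim\sum_i|\ell_i(x)|+|P_THx|$ on $\R^n$.
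\end{enumerate}
Further, there is $s_0>0$ such that for $|s|\le s_0$ the polynomial $f_s(x):=f(x)-s\cdot x$ has a nondegenerate minimizer $x_s$ with $|P_Ts|\lesssim|x_s|\lesssim|s|$. After translating $x_s$ to the origin, (a)--(d) hold for $f_s-f_s(x_s)$ with constants independent of $s$.
\end{lem}

\subsection{Polynomials on convex bodies}

We need densities that concentrate at a point. The following lemma is a variant of the needle constructions in \cite{KS92,SL21,SL22} and is proved in Appendix \ref{app:needle}.

\begin{lem}\label{lem:needle}
Let $\gamma>0$ and let $\varrho$ be a convex polynomial of degree at most $2$ with $\min_K\varrho=0$ and $\max_K\varrho\le M$. For each $d\ge1$ there is $\chi\in\cP_d$ with $\|\chi\|=1$ and $\int_K\varrho^\gamma\chi^2\le Cd^{-2\gamma}$, where $C$ depends only on $n,\gamma,M$.
\end{lem}

We also need three inequalities, proved in Appendix \ref{app:poly}. Part (b) contains the well-known Markov inequality in $L^2$, and it is related to tangential Bernstein inequalities such as those in \cite{DP20}.

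\begin{lem}\label{lem:poly}
Let $0\in K$, $d\ge1$ and $q\in\cP_d$.
\begin{enumerate}[label=(\alph*)]
\item If $q$ has at most $J$ non-zero components, then $\|q\|_\partial^2\le CJd\,\|q\|^2$. In particular, $\|q\|_\partial\le Cd\,\|q\|$ always holds.
\item If $v\in\R^n$ satisfies $|v\cdot\nu|\le M|x|^k$ on $\partial K$ for some $k\in\{0,1,2\}$, then
\[
\|\partial_vq\|\le CM\big(d\,\|q\|+d^2\,\||x|^kq\|\big).
\]
In particular, $\|\nabla q\|\le Cd^2\|q\|$ always holds.
\item $\|\pi_dq\|\le C\,\||x|^2q\|$.
\end{enumerate}
The constants $C$ depend only on $n$ and on the diameter and inradius of $K$.
\end{lem}

\section{Distance between consecutive levels}\label{sec:levels}

We begin with the identity through which optimality enters. It is modeled on the identities of Rellich \cite{Rel40} and Pohozaev \cite{Poh65}. The principle that symmetries of a trial space give exact identities for the optimal trial function is known in quantum chemistry as the hypervirial theorem \cite{EH61}.

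\begin{lem}\label{lem:poh}
For every optimal polynomial $p\in\cP_d$ and every affine vector field $A$,
\[
\int_K(A\cdot\nabla f)\,p^2=\int_{\partial K}(f-u_d)\,p^2\,A\cdot\nu .
\]
\end{lem}

\begin{proof}
The divergence of $(f-u_d)p^2A$ is $(A\cdot\nabla f)p^2+(f-u_d)\,p\,(2A\cdot\nabla p+p\operatorname{div}A)$. The last factor belongs to $\cP_d$, so the second term has integral zero by \eqref{eq:eigen}.
\end{proof}

The next theorem has two cases. The second one will be used for degenerate minimizers.

\begin{thm}\label{thm:levels}
Let $0\in K$ and $f(0)=0$. Assume one of the following:
\begin{enumerate}
\item[(N)] $0$ is a nondegenerate minimizer of $f$;
\item[(Q)] $0\in\operatorname{int}K$, and $|x|^4+|\cE f|\lesssim f$ on $K$.
\end{enumerate}
Then, for all $d\ge1$ and every optimal polynomial $p\in\cP_d$,
\[
u_d\lesssim d^{-2},\qquad u_d-u_{d+1}\lesssim d^{-3},\qquad\|(f-u_d)p\|^2\lesssim d^{-3}.
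\]
\end{thm}

\begin{proof}
The first bound follows from Lemma \ref{lem:needle} with $\gamma=1$, because $f\lesssim\varrho$ for $\varrho=|x|^2+\sum_i\ell_i$ in case (N) and for $\varrho=|x|^2$ in case (Q). Write $u:=u_d$. Using Lemma \ref{lem:nondeg} in case (N), we have in both cases
\begin{equation}\label{eq:common}
\|\sqrt f\,p\|\lesssim d^{-1},\qquad |x|^4+|\cE f|\lesssim f\ \text{ on }K,\qquad0\le\omega\lesssim f\ \text{ on }\partial K .
\end{equation}
The strategy is to show that the top component $\pi_dp$ is small, so that deleting it costs little. For this we apply to $p$ the adjoint of $\cE$ on $\cP_d$ and estimate the result.

\begin{enumerate}
\item \textit{Boundary values of $p$.} On $\partial K$ we have $f\omega\le2(f-u)\omega+Cu^2$. This is clear where $f\ge2u$, and elsewhere $\omega\lesssim u$. By Lemma \ref{lem:poh} with $A(x)=x$, and by Lemma \ref{lem:poly}(a),
\begin{equation}\label{eq:bdry}
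\|\omega p\|_\partial^2\lesssim\int_{\partial K}f\omega\,p^2\le2\int_K(\cE f)\,p^2+Cu^2\|p\|_\partial^2\lesssim u+u^2d^2\lesssim d^{-2}.
\end{equation}

\item \textit{A bound for the Euler operator.} We claim that
\begin{equation}\label{eq:eulerbound}
|\langle p,\cE q\rangle|\lesssim d^{1/2}\|q\|+d^{3/2}\|\sqrt f\,q\|\qquad\text{for all }q\in\cP_d .
\end{equation}
In case (Q) we have $\||x|p\|^2\le\||x|^2p\|\lesssim d^{-1}$. Since $|x|$ is bounded below on $\partial K$, Lemma \ref{lem:poly}(b) with $k=2$ gives $\|\nabla q\|\lesssim d\|q\|+d^2\|\sqrt fq\|$. The claim follows from $|\langle p,\cE q\rangle|\le\||x|p\|\,\|\nabla q\|$.

In case (N), let $(v_l)$ be an orthonormal basis of $T$, and let $b_i\in T^\perp$ satisfy $a_i\cdot b_j=\delta_{ij}$. Then
\[
\cE=\sum_l(v_l\cdot x)\,\partial_{v_l}+\sum_i\ell_i\,\partial_{b_i}.
\]
By Lemma \ref{lem:nondeg}(a),(b) and Lemma \ref{lem:poly}(b) with $k=1$, each term of the first sum contributes at most
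\[
\||x|p\|\,\|\partial_{v_l}q\|\lesssim\|q\|+d\,\|\sqrt f\,q\| .
\]
For a term of the second sum we drop the index $i$. The identity $\ell\,\partial_bq=\partial_b(\ell q)-q$ and the Markov inequality give
\[
\|\sqrt\ell\,\partial_bq\|^2\le\|\ell\,\partial_bq\|\,\|\partial_bq\|\lesssim\big(d^2\|\sqrt f\,q\|+\|q\|\big)\,d^2\|q\| .
\]
Because $\|\sqrt\ell\,p\|\lesssim d^{-1}$, this term contributes $O\big(d\,\|\sqrt fq\|^{1/2}\|q\|^{1/2}+\|q\|\big)$. The inequality of arithmetic and geometric means now gives \eqref{eq:eulerbound}.

\item \textit{Estimating the adjoint.} Define $z\in\cP_d$ by
\[
\langle z,q\rangle=\langle p,\cE q\rangle\quad\text{for all }q\in\cP_d,
\]
and set $Z:=\|\sqrt fz\|$. Taking $q=z$ in \eqref{eq:eulerbound} gives $\|z\|^2\lesssim d^{1/2}\|z\|+d^{3/2}Z$, and hence
\begin{equation}\label{eq:znorm}
\|z\|^2\lesssim d+d^{3/2}Z .
\end{equation}
Let $h:=\Pi_d^\perp(fz)$. It has at most $\deg f$ non-zero components and $\|h\|\le\|fz\|\lesssim Z$. Thus $\|h\|_\partial\lesssim d^{1/2}Z$ by Lemma \ref{lem:poly}(a). We compute
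\[
Z^2=\langle z,fz-h\rangle=\langle p,\cE(fz)\rangle-\langle p,\cE h\rangle
=\langle(\cE f)p,z\rangle+u\|z\|^2-\int_{\partial K}\omega\,ph .
\]
In the last step we used $\langle fp,\cE z\rangle=u\langle p,\cE z\rangle=u\|z\|^2$, which follows from \eqref{eq:eigen}, and we used \eqref{eq:euler} together with $h\perp\cP_d$. Now \eqref{eq:common}, \eqref{eq:znorm} and \eqref{eq:bdry} give
\[
Z^2\lesssim d^{-1}Z+d^{-2}\big(d+d^{3/2}Z\big)+d^{-1/2}Z .
\]
We conclude $Z\lesssim d^{-1/2}$.

\item \textit{The top component of $p$.} Let $t:=\pi_dp$. Since $\cE p-dp\in\cP_{d-1}$, we have $\langle\cE p,t\rangle=d\|t\|^2$. So \eqref{eq:euler} reads
\[
(d+n)\|t\|^2=\int_{\partial K}\omega\,pt-\langle\pi_dz,t\rangle .
\]
The integral is $O(d^{-1/2}\|t\|)$ by \eqref{eq:bdry} and Lemma \ref{lem:poly}(a). By Lemma \ref{lem:poly}(c) and \eqref{eq:common}, $\|\pi_dz\|\lesssim Z\lesssim d^{-1/2}$. Therefore $\|t\|\lesssim d^{-3/2}$.

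\item \textit{Comparing levels.} The polynomial $q:=p-t$ lies in $\cP_{d-1}$, and \eqref{eq:eigen} gives
\[
\langle(f-u)q,q\rangle=\langle(f-u)t,t\rangle\lesssim d^{-3}.
\]
For large $d$ we have $\|q\|^2\ge\frac12$, and thus $u_{d-1}-u_d\lesssim d^{-3}$. Enlarging the constant covers the remaining levels. This proves the second bound.

For the third, let $D:=d+\deg f$. The operator $S:q\mapsto\Pi_D((f-u_D)q)$ on $\cP_D$ is positive semidefinite with norm at most $\max_Kf$, and $Sp=(f-u_D)p$. Since $(f-u)p\perp p$,
\[
\|(f-u)p\|^2\le\|Sp\|^2\lesssim\langle Sp,p\rangle=u_d-u_D\lesssim d^{-3}.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{rem}[On the constants]\label{rem:uniform}
In case (N), the constants in this proof depend only on the dimension, diameter and inradius of $K$, on upper bounds for $\deg f$, $\max_Kf$, $|a_i|$ and $|b_i|$, and on the constants in Lemma \ref{lem:nondeg}. They are therefore uniform over the perturbations $f_s$ in that lemma.
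\end{rem}

\section{Convergence rate at nondegenerate minimizers}\label{sec:main}

We can now state the first main result. As in \cite{Sch25}, we allow the hierarchy to be solved inexactly.

\begin{thm}\label{thm:main}
Let $K$ be a convex body and let $x^\star$ be a nondegenerate minimizer of the polynomial $f$ on $K$. There is a constant $C$ such that for all $d\ge1$, all $\eps\ge0$ and every $\eps$-optimal $\sigma\in\cD_d$,
\[
|\est\sigma-x^\star|\le C\big(d^{-2}+\sqrt\eps\,\big).
\]
\end{thm}

\begin{proof}
We may assume $x^\star=0$ and $f^\star=0$.
\begin{enumerate}
\item \textit{Optimal densities.} By linearity it suffices to treat $\sigma=p^2$ for an optimal polynomial $p$. Lemma \ref{lem:nondeg}(a) gives
\begin{equation}\label{eq:normal}
\sum_i|\ell_i(\est\sigma)|+\E_\sigma[|x|^2]\lesssim u_d\lesssim d^{-2}.
\end{equation}
It remains to control the directions in $T$. By \eqref{eq:eigen}, the residual $r:=(f-u_d)p$ has at most $\deg f$ non-zero components. Lemma \ref{lem:poly}(a) and Theorem \ref{thm:levels} give
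\[
\|r\|_\partial\lesssim d^{1/2}\|r\|\lesssim d^{-1},\qquad\|fp\|_\partial\le\|r\|_\partial+u_d\|p\|_\partial\lesssim d^{-1}.
\]
Let $v\in T$ be a unit vector. The field $A_v$ from Lemma \ref{lem:nondeg}(c) satisfies $|A_v\cdot\nu|\lesssim f$ on $\partial K$. By Lemma \ref{lem:poh},
\[
\big|\E_\sigma[A_v\cdot\nabla f]\big|=\Big|\int_{\partial K}r\,p\,A_v\cdot\nu\Big|\lesssim\|r\|_\partial\,\|fp\|_\partial\lesssim d^{-2}.
\]
Together with Lemma \ref{lem:nondeg}(c) and \eqref{eq:normal}, this shows $|v^\top H\est\sigma|\lesssim d^{-2}$. Lemma \ref{lem:nondeg}(d) gives $|\est\sigma|\lesssim d^{-2}$.

\item \textit{Almost optimal densities.} For $|s|\le s_0$, let $\sigma_s\in\cD_d$ be optimal for $f_s$. By Lemma \ref{lem:nondeg} and Remark \ref{rem:uniform}, Step 1 applies to $f_s$ with a uniform constant:
\begin{equation}\label{eq:tilt}
|\est{\sigma_s}-x_s|\lesssim d^{-2}.
\end{equation}
Let $\sigma$ be $\eps$-optimal for $f$. Adding the inequalities $\E_{\sigma_s}[f_s]\le\E_\sigma[f_s]$ and $\E_\sigma[f]\le\E_{\sigma_s}[f]+\eps$ gives
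\[
s\cdot\est\sigma\le\eps+s\cdot\est{\sigma_s}\le\eps+C|s|\big(|s|+d^{-2}\big).
\]
If $0<\sqrt\eps\le s_0$, the claim follows by maximizing over $|s|=\sqrt\eps$. If $\sqrt\eps>s_0$, it holds because $K$ is bounded.\qedhere
\end{enumerate}
\end{proof}

The rate carries over to all moments, and it doubles for the cost of the estimator at an interior minimizer.

\begin{cor}\label{cor:moments}
In the setting of Theorem \ref{thm:main}, every $h\in C^2(\R^n)$ satisfies
\[
|\E_\sigma[h]-h(x^\star)|\le C\,\|h\|_{C^2(K)}\big(d^{-2}+\sqrt\eps\,\big).
\]
If $x^\star\in\operatorname{int}K$, then also $0\le f(\est\sigma)-f^\star\le C(d^{-4}+\eps)$.
\end{cor}

\begin{proof}
Expand $h$ to first order at $x^\star$. Theorem \ref{thm:main} bounds the linear term, and $\E_\sigma[|x-x^\star|^2]\lesssim\min\{1,d^{-2}+\eps\}$ bounds the remainder. For the second claim, use $f(x)-f^\star\lesssim|x-x^\star|^2$.
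\end{proof}

\begin{rem}[{Comparison to \cite[Section 6]{Sch25}}]
The bounds in \cite{Sch25} hold for every density with a small value $\E_\sigma[f]-f^\star$, and in that generality the square root cannot be avoided. Indeed, suppose $T\ne\{0\}$ and take $s\in T$ with $C'd^{-2}\le|s|\le s_0$, for a large constant $C'$. By \eqref{eq:tilt} and Lemma \ref{lem:nondeg},
\[
|\est{\sigma_s}-x^\star|\asymp|s|,\qquad\E_{\sigma_s}[f]-u_d\le s\cdot\big(\est{\sigma_s}-\est{\sigma_0}\big)\lesssim|s|^2 .
\]
For $|s|=1/d$, this is a density with value $f^\star+O(d^{-2})$ whose estimator has an error of order $d^{-1}$. The same densities show that the term $\sqrt\eps$ in Theorem \ref{thm:main} is necessary. To guarantee the full rate, the eigenvalue problem must be solved with $\eps=O(d^{-4})$.
\end{rem}

\subsection{Sharpness of the rate}

The following lower bounds hold for all densities. For an interval, part (a) follows from \cite{dKL20}.

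\begin{prop}\label{prop:lower}
Let $d\ge1$ and $\sigma\in\cD_d$.
\begin{enumerate}[label=(\alph*)]
\item If $0\in\partial K$ and $b$ is a unit vector with $b\cdot x\ge0$ on $K$, then $b\cdot\est\sigma\gtrsim d^{-2}$.
\item If $0\in\operatorname{int}K$, then $\E_\sigma[|x|^2]\gtrsim d^{-2}$.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to treat $\sigma=q^2$ with $\|q\|=1$. For (a), let $t>0$ and apply the divergence theorem to the Lipschitz field $\min\{b\cdot x,t\}\,q^2\,b$. With Lemma \ref{lem:poly} we get
\[
\int_{K\cap\{b\cdot x<t\}}q^2\le t\|q\|_\partial^2+2t\|\nabla q\|\le Ctd^2 .
\]
For $t=1/(2Cd^2)$, at least half of the mass lies in $\{b\cdot x\ge t\}$, which proves (a).

For (b), set $t:=d\,\||x|q\|$. Since $|x|$ is bounded below on $\partial K$, Lemma \ref{lem:poly} gives $\int_{\partial K}\omega q^2\lesssim\sum_i\|x_iq\|_\partial^2\lesssim t^2$ and $\|\nabla q\|\lesssim d(1+t)$. By \eqref{eq:euler},
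\[
n=\int_{\partial K}\omega q^2-2\langle q,\cE q\rangle\lesssim t+t^2 .
\]
Hence $t\gtrsim1$.
\end{proof}

Thus $u_d-f^\star\asymp d^{-2}$ at every nondegenerate minimizer, and the rate for the moments in Corollary \ref{cor:moments} is exact in every instance. At a nondegenerate boundary minimizer, the error of the estimator itself has exact order $d^{-2}$. At an interior minimizer this error can vanish by symmetry, but the bound cannot be improved in general.

\begin{example}\label{ex:interior}
Let $K=[-1,1]$ and $f(x)=x^2-2x^3+2x^4\ge x^2/2$, and let $\sigma\in\cD_d$ be optimal. For large $d$, Lemma \ref{lem:poh} with $A(x)=1+x$ gives
\[
\E_\sigma[2x-4x^2+2x^3+8x^4]=2(1-u_d)\,\sigma(1)\ge0 .
\]
Since $2x^3\le x^2+x^4$, we get $2\est\sigma\ge3\E_\sigma[x^2]-9\E_\sigma[x^4]$. Here $\E_\sigma[x^2]\gtrsim d^{-2}$ by Proposition \ref{prop:lower}, while $\E_\sigma[x^4]\le4\E_\sigma[f^2]\lesssim d^{-3}$ by Theorem \ref{thm:levels}. Hence $\est\sigma\asymp d^{-2}$ and $f(\est\sigma)\asymp d^{-4}$ for large $d$.
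\end{example}

\section{Convergence rate at degenerate interior minimizers}\label{sec:deg}

If the Hessian at $x^\star$ is singular, the graph of $f$ has a flat valley through $x^\star$. A density pays a cost of order $d^{-2}$ for its width across the valley. We will show that moving it a distance $t$ along the valley saves at most $O(td^{-2})$ of this cost, up to a small error. The move raises the valley floor by at least $ct^L$. Balancing the two gives $t^{L-1}\lesssim d^{-2}$.

\paragraph{Coordinates along the valley}
Let $0$ be the only minimizer of $f$ on $K$, with $f(0)=0$ and $B_\rho\subset K\subset B_R$. Assume that $\nabla^2f(0)$ is singular. Choose orthogonal coordinates $x=(w,y)$ in which its kernel is $\{w=0\}$. If the Hessian is zero, the variable $w$ is absent. Define the valley floor $g$ and the height $G$ above it by
\[
g(y):=\min\{f(w,y):(w,y)\in K\},\qquad G(x):=f(x)-g(y)\ge0 .
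\]
By the implicit function theorem, the equation $\nabla_wf=0$ has a smooth local solution $w=\xi(y)$ with $\xi(0)=0$ and $D\xi(0)=0$. Put $W(x):=w-\xi(y)$. Taylor's formula gives $f(x)-f(\xi(y),y)=W^\top Q(x)W$, with a smooth matrix $Q$ that is positive definite near $0$. Away from $0$, the function $f$ has a positive lower bound on $K$. Hence there is $\delta>0$ such that
\begin{equation}\label{eq:slab}
g(y)=f(\xi(y),y)\quad\text{and}\quad G=W^\top QW\asymp|W|^2\qquad\text{on }K\cap\{|y|\le\delta\}.
\end{equation}
The function $g$ is non-negative and its Hessian at $0$ vanishes. So its cubic Taylor term vanishes too, and $g\lesssim|y|^4$. We compare $f$ with the polynomial
\begin{equation}\label{eq:F}
F:=f+|y|^4\asymp G+|y|^4\asymp|w|^2+|y|^4\qquad\text{on }K .
\end{equation}
By the choice of coordinates, and because $f(0,y)\ge0$ for small $y$, every monomial of $F$ is $O(|w|^2+|w||y|^2+|y|^4)$ on $K$. Thus $|\cE F|\lesssim F$, and $F$ satisfies condition (Q) of Theorem \ref{thm:levels}.

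The next lemma bounds the cost of the width of a density located near $y=\eta$.

\begin{lem}\label{lem:valley}
There are $C$ and $d_0$ such that for all $d\ge d_0$, all $q\in\cP_d$ and all $\eta$,
\[
\int_K\big(G+C|y-\eta|^4\big)q^2\ge\big(1-C|\eta|\big)\,u_d(F)\,\|q\|^2 .
\]
\end{lem}

\begin{proof}
It suffices to treat $|\eta|\le\eta_0$ for a small fixed $\eta_0\le\delta/2$. For the other $\eta$, the right-hand side is non-positive once $C\ge1/\eta_0$.
\begin{enumerate}
\item \textit{An affine map along the valley.} For $\bar x=(\bar w,\bar y)$ and $\tau\in(0,1]$ set
\[
\phi(\bar x):=\big(\xi(\eta)+\tau\bar w+\tau D\xi(\eta)\bar y,\ \eta+\tau\bar y\big).
\]
On $K$ we have $|\phi(\bar x)-\tau\bar x|\le C_1|\eta|$, with $C_1$ independent of $\tau$. Choose $\tau:=1-C_1|\eta|/\rho$. Then $\phi(K)\subset\tau K+(1-\tau)B_\rho\subset K$. For small $\eta_0$ we also have $\tau\ge\frac12$ and $B_{\rho/2}\subset\phi(K)$.

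\item \textit{Comparing the costs.} We claim that for $\bar x\in K$ and $x=(w,y)=\phi(\bar x)$,
\begin{equation}\label{eq:compare}
F(\bar x)\le\Phi(x):=(1+C|\eta|)\,G(x)+C|y-\eta|^4 .
\end{equation}
We have $|\bar y|\le2|y-\eta|$, so this is clear if $|\bar y|\ge\delta/2$. Otherwise \eqref{eq:slab} applies to both $x$ and $\bar x$, and
\[
W(x)-\tau W(\bar x)=\tau\xi(\bar y)-\big[\xi(\eta+\tau\bar y)-\xi(\eta)-\tau D\xi(\eta)\bar y\big].
\]
The right-hand side and its first derivative in $\bar y$ vanish at $\bar y=0$. Its second derivative is $\tau D^2\xi(\bar y)-\tau^2D^2\xi(\eta+\tau\bar y)=O(|\eta|)$. Hence
\[
|W(\bar x)-W(x)|\lesssim|\eta|\big(|W(x)|+|\bar y|^2\big).
\]
Since also $Q(\bar x)-Q(x)=O(|\eta|)$, we get $G(\bar x)\le G(x)+C|\eta|\big(G(x)+|\bar y|^4\big)$. Adding $F(\bar x)-G(\bar x)\lesssim|\bar y|^4$ proves \eqref{eq:compare}.

\item \textit{Transporting $q$.} Because $q\circ\phi\in\cP_d$, we have $\int_K(F-u_d(F))(q\circ\phi)^2\ge0$. A change of variables and \eqref{eq:compare} give
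\[
\int_{\phi(K)}\big(\Phi-u_d(F)\big)q^2\ge0 .
\]
On $K\setminus\phi(K)$ we have $|x|\ge\rho/2$. There $\Phi\ge c>0$ by \eqref{eq:F}, provided $\eta_0$ is small. For $d\ge d_0$ we have $u_d(F)\le c$, so the integral stays non-negative when it is extended to $K$. Dividing by $1+C|\eta|$ gives the statement.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:deg}
Let $K$ be a convex body and let $f$ be a polynomial that satisfies \eqref{eq:loja} with $x^\star\in\operatorname{int}K$ and $L\ge4$. There is a constant $C$ such that for all $d\ge1$, all $\eps\ge0$ and every $\eps$-optimal $\sigma\in\cD_d$,
\[
|\est\sigma-x^\star|\le\E_\sigma[|x-x^\star|]\le C\Big(d^{-\frac2{L-1}}+d^{-\frac{12}{5L}}+\eps^{\frac1L}\Big).
\]
For $L\ge6$, the right-hand side is $O(d^{-2/(L-1)}+\eps^{1/L})$.
\end{thm}

\begin{proof}
We may assume that $x^\star=0$, $f^\star=0$, $\eps\le1$ and that $d$ is large. If $\nabla^2f(0)$ is invertible, then $\E_\sigma[|x|]\lesssim\E_\sigma[f]^{1/2}\lesssim d^{-1}+\sqrt\eps$ and we are done. Otherwise we use the coordinates introduced above. We split $\sigma$ into pieces that are localized in $y$ and apply Lemma \ref{lem:valley} to each piece. This is a polynomial analog of the localization used in semiclassical analysis \cite{Sim83}.
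\begin{enumerate}
\item \textit{Localizing.} Let $N:=\lceil d^{3/5}\rceil$. Apply Lemma \ref{lem:needle} to the ball of radius $3R$ in the $y$-space, with $\varrho=|y|^2$ and $\gamma=2$. This gives a polynomial $\chi(y)$ of degree at most $N$. Put $k_\eta(y):=\chi(y-\eta)^2$. For $|y|\le R$, the set $\{y-\eta:|\eta|\le2R\}$ contains $B_R$ and is contained in $B_{3R}$. Therefore, with integrals over $|\eta|\le2R$,
\begin{gather*}
1-CN^{-4}\le\int k_\eta(y)\,\mathrm d\eta\le1,\qquad\int|y-\eta|^4k_\eta(y)\,\mathrm d\eta\le CN^{-4},\\
\int|\eta|\,k_\eta(y)\,\mathrm d\eta\le|y|+CN^{-1}.
\end{gather*}
The polynomial $\sigma k_\eta$ is a sum of squares of elements of $\cP_{d+N}$. Applying Lemma \ref{lem:valley} to each square and integrating over $\eta$ gives
\[
\E_\sigma[G]+CN^{-4}\ge u_{d+N}(F)\big(1-C\,\E_\sigma[|y|]-CN^{-1}\big).
\]

\item \textit{Returning to level $d$.} By Theorem \ref{thm:levels} applied to $F$, and because $F\ge f$,
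\[
u_{d+N}(F)\lesssim d^{-2},\qquad u_{d+N}(F)\ge u_d(F)-CNd^{-3}\ge u_d(f)-CNd^{-3}.
\]
The terms $N^{-4}$, $Nd^{-3}$ and $N^{-1}d^{-2}$ are all $O(d^{-12/5})$. Writing $Y:=\E_\sigma[|y|]$, we obtain
\[
\E_\sigma[G]\ge u_d(f)-Cd^{-2}Y-Cd^{-12/5}.
\]

\item \textit{Applying the \L{}ojasiewicz inequality to the valley floor.} By \eqref{eq:loja} we have $g(y)\ge c|y|^L$. Jensen's inequality and Step 2 give
\[
cY^L\le\E_\sigma[g]=\E_\sigma[f]-\E_\sigma[G]\le\eps+Cd^{-2}Y+Cd^{-12/5}.
\]
Hence $Y\lesssim\eps^{1/L}+d^{-2/(L-1)}+d^{-12/(5L)}$. By \eqref{eq:F} we have $|w|\lesssim\sqrt f+|y|$, so $\E_\sigma[|w|]\lesssim d^{-1}+\sqrt\eps+Y$. This proves the bound. Finally, $\frac{12}{5L}\ge\frac2{L-1}$ for $L\ge6$.\qedhere
\end{enumerate}
\end{proof}

The exponent $2/(L-1)$ cannot be improved.

\begin{example}\label{ex:valley}
Let $L\ge6$ be even, $K=[-1,1]^2$ and $f(w,y)=(2-y)w^2+y^L$. Then \eqref{eq:loja} holds with $x^\star=0$ and exponent $L$. Let $\beta_d$ be the level-$d$ bound for $w^2$ on $[-1,1]$. Theorem \ref{thm:levels} and Proposition \ref{prop:lower} give $\beta_d\asymp d^{-2}$ and $\beta_d-\beta_{d+1}\lesssim d^{-3}$.

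Let $\sigma\in\cD_d$ be optimal. For each fixed $y$ we have $\int w^2\sigma\,\mathrm dw\ge\beta_d\int\sigma\,\mathrm dw$. Therefore
\begin{equation}\label{eq:exlower}
u_d(f)\ge\beta_d\big(2-\E_\sigma[y]\big).
\end{equation}
For an upper bound, set $y_0:=(\beta_d/2)^{1/(L-1)}$ and $N:=\lceil\sqrt d\,\rceil$. Since $L\ge6$, we have $d^{-1/2}=o(y_0)$. In particular $\beta_{d-N}=\beta_d(1+o(y_0))$. Lemma \ref{lem:needle} on $[-1,1]$, with $\varrho=(y-y_0)^2$ and $\gamma=L/2$, gives a density $\chi^2$ of level $N$ with
\[
\int y\,\chi^2=(1+o(1))\,y_0,\qquad\int y^L\chi^2=(1+o(1))\,y_0^L=\big(\tfrac12+o(1)\big)\beta_dy_0 .
\]
Multiplying $\chi(y)^2$ by an optimal density for $w^2$ of level $d-N$ gives an element of $\cD_d$. Hence
\[
u_d(f)\le\beta_d\Big(2-\big(\tfrac12+o(1)\big)y_0\Big).
\]
Comparing with \eqref{eq:exlower}, we find $|\est\sigma|\ge\E_\sigma[y]\ge(\frac12+o(1))y_0\asymp d^{-2/(L-1)}$ for every optimal density.
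\end{example}

\begin{rem}[Possible exponents]\label{rem:exponents}
At a unique interior minimizer, the smallest exponent in \eqref{eq:loja} is $2$, $4$, or at least $6$. It is $2$ if the Hessian is invertible. Otherwise, consider the quartic Taylor term of $g$. If it is positive definite, the exponent is $4$. If it vanishes on a line, then $g\ge0$ forces $g=O(|y|^6)$ along that line, so the exponent is at least $6$. Theorems \ref{thm:main} and \ref{thm:deg} together therefore give
\[
|\est\sigma-x^\star|\lesssim d^{-2/(L-1)}+\eps^{1/L}
\]
whenever the smallest exponent $L$ is different from $4$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

On a convex body, the mean of an optimal SoS density is closer to the minimizer than the value of the hierarchy alone can guarantee. At nondegenerate minimizers it converges at the rate $d^{-2}$ of the values. At interior minimizers with \L{}ojasiewicz exponent $L\ne4$, the exponent $2/L$ improves to $2/(L-1)$. These rates are sharp, the latter for every even $L\neq4$.

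Some cases remain open. For $L=4$ we prove the rate $d^{-3/5}$, and we do not know whether $d^{-2/3}$ always holds. We do not treat degenerate minimizers on the boundary, nor several minimizers. Our proofs use the Lebesgue measure and the convexity of $K$, which enters in particular through the sign of $\omega$ and the trace inequality in Lemma \ref{lem:poly}(a). It would be interesting to know whether Theorem \ref{thm:main} holds on non-convex semialgebraic sets.

\section*{Appendix}
\appendix

\section{Local estimates at nondegenerate minimizers}\label{app:nondeg}

\begin{proof}[Proof of Lemma \ref{lem:nondeg}]
After shrinking $U$ to a small ball, the $g_i$ have bounded derivatives up to order three and uniformly linearly independent gradients on $U$.

(a) For $x\in K$ and small $t>0$, convexity gives $g_i(tx)\ge0$. Hence $\ell_i(x)\ge0$. By (iii) we have $\frac12x^\top Hx\ge c|x|^2-C\sum_i\ell_i^2$. We also have $f-\sum_i\lambda_ig_i=\frac12x^\top Hx+O(|x|^3)$ and $\ell_i=g_i+O(|x|^2)$. So for $x\in K$ near $0$,
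\begin{equation}\label{eq:local}
f\ge\frac c2|x|^2+\sum_i(\lambda_i-2Cg_i)g_i\gtrsim|x|^2+\sum_ig_i\gtrsim|x|^2+\sum_i\ell_i .
\end{equation}
Away from $0$ the lower bound follows from compactness and uniqueness of the minimizer. Both $f$ and $\cE f$ equal $\sum_i\lambda_i\ell_i+O(|x|^2)$, which gives the remaining bounds.

(b) Outside $U$ the norm $|x|$ is bounded below and there is nothing to prove. At almost every point of $\partial K\cap U$ exactly one $g_i$ vanishes, and there $\nu=-\nabla g_i/|\nabla g_i|$. The claims follow from $x\cdot\nabla g_i(x)=g_i(x)+O(|x|^2)$ and $v\cdot\nabla g_i(x)=O(|x|)$.

(c) Let $H_i:=\nabla^2g_i(0)$, and let $b_i\in T^\perp$ satisfy $a_i\cdot b_j=\delta_{ij}$. Set
\[
A_v(x):=v-\sum_i(v^\top H_ix)\,b_i .
\]
From $\nabla g_i(x)=a_i+H_ix+O(|x|^2)$ we get $A_v\cdot\nabla g_i=O(|x|^2)$. This gives the first bound, as in (b). Expanding $\nabla f$ in the same way gives
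\[
A_v\cdot\nabla f=v^\top\nabla^2f(0)x-\sum_i\lambda_iv^\top H_ix+O(|x|^2)=v^\top Hx+O(|x|^2).
\]

(d) If the right-hand side vanishes, then $x\in T$ and $x^\top Hx=0$, so $x=0$. Hence the right-hand side is a norm.

The last statement is classical sensitivity analysis \cite{Fia76}. By (i) and (iii), the system
\[
\nabla f(x)-s=\sum_i\lambda_i\nabla g_i(x),\qquad g_1(x)=\dots=g_m(x)=0
\]
has an invertible Jacobian in $(x,\lambda)$ at its solution for $s=0$. So it has a $C^1$ solution $(x_s,\lambda(s))$ for small $s$, and $|x_s|\lesssim|s|$. Projecting the first equation onto $T$ gives $|P_Ts|\lesssim|x_s|$. Conditions (i)--(iii) hold at $x_s$ uniformly for small $s$. Thus the analog of \eqref{eq:local} holds for $f_s-f_s(x_s)$ on a ball around $x_s$, with radius and constants independent of $s$. On the rest of $K$, the function $f_s-f_s(x_s)$ has a uniform positive lower bound for small $s$, because $f$ does. Hence $x_s$ is the only minimizer, and all estimates above are uniform in $s$.
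\end{proof}

\section{Needle densities}\label{app:needle}

\begin{proof}[Proof of Lemma \ref{lem:needle}]
By scaling we may assume $M=1$. Fix an integer $k$ with $2k>n+\gamma$ and set $N:=\lfloor d/(2k)\rfloor+1$. The Fej\'er kernel defines a polynomial $\kappa$ of degree $N-1$ by
\[
\kappa(\sin^2\theta)=\frac{\sin^2(N\theta)}{N^2\sin^2\theta}.
\]
It satisfies $0\le\kappa(t)\le\min\{1,(N^2t)^{-1}\}$ on $[0,1]$ and $\kappa\ge4/\pi^2$ on $[0,N^{-2}]$.

Let $V(t)>0$ be the volume of $\{x\in K:\varrho(x)\le t\}$ for $t>0$. Since $K$ and $\varrho$ are convex, contracting toward a zero of $\varrho$ in $K$ shows $V(at)\le a^nV(t)$ for $a\ge1$. We obtain $\int_K\kappa(\varrho)^{2k}\gtrsim V(N^{-2})$ and, splitting the range of $\varrho$ dyadically,
\[
\int_K\varrho^\gamma\kappa(\varrho)^{2k}\lesssim N^{-2\gamma}\sum_{j\ge0}2^{j(\gamma-2k)}V(2^jN^{-2})\lesssim N^{-2\gamma}V(N^{-2}).
\]
Take $\chi:=\kappa(\varrho)^k/\|\kappa(\varrho)^k\|$, which has degree at most $2k(N-1)\le d$.
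\end{proof}

\section{Orthogonal polynomials on convex bodies}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
(a) Let $x_0+B_\rho\subset K$, so that $(x-x_0)\cdot\nu\ge\rho$ on $\partial K$. For $h\in\cV_j$, the polynomial $(x-x_0)\cdot\nabla h-jh$ lies in $\cP_{j-1}$. The divergence theorem gives
\[
\rho\,\|h\|_\partial^2\le\int_{\partial K}h^2\,(x-x_0)\cdot\nu=(2j+n)\|h\|^2 .
\]
The claim follows by applying the Cauchy--Schwarz inequality to the sum of the components.

(b) Let $j\le d$ and $h\in\cV_j$. Both $\partial_v\Pi_jq$ and $\partial_vh$ lie in $\cP_{j-1}$, so
\[
\langle\partial_vq,h\rangle=\langle\partial_v\Pi_j^\perp q,h\rangle=\int_{\partial K}(v\cdot\nu)\,h\,\Pi_j^\perp q .
\]
By (a), this implies
\[
\|\pi_j\partial_vq\|\lesssim Md^{1/2}\sum_{|\alpha|=k}\|x^\alpha\Pi_j^\perp q\|_\partial .
\]
The difference
\[
x^\alpha\Pi_j^\perp q-\Pi_j^\perp(x^\alpha q)=\Pi_j(x^\alpha\Pi_j^\perp q)-\Pi_j^\perp(x^\alpha\Pi_jq)
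\]
has non-zero components only in degrees $l$ with $|l-j|\le k$. It also depends only on the components of $q$ in these degrees. Applying (a) to this difference and to $\Pi_j^\perp(x^\alpha q)$, we get
\[
\|\pi_j\partial_vq\|\lesssim M\Big(d\sum_{|l-j|\le k}\|\pi_lq\|+d^{3/2}\||x|^kq\|\Big).
\]
Squaring and summing over $j\le d$ proves (b).

(c) Let $h:=\pi_dq$ and $h_i:=\pi_{d+1}(x_iq)$. Then $h_i-x_ih\in\cP_d$, and therefore $\sum_i\partial_ih_i-(d+n)h\in\cP_{d-1}$. Integration by parts and (a) give
\[
(d+n)\|h\|^2=\sum_i\langle\partial_ih_i,h\rangle=\sum_i\int_{\partial K}\nu_i\,h_i\,h\lesssim d\,\|h\|\sum_i\|h_i\| .
\]
Thus $\|\pi_dq\|\lesssim\sum_i\|\pi_{d+1}(x_iq)\|$. Applying this once more to each $x_iq\in\cP_{d+1}$ gives $\|\pi_dq\|\lesssim\sum_{i,j}\|x_ix_jq\|\lesssim\||x|^2q\|$.
\end{proof}

\end{document}
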